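# How Many Spectral Filters Can Attention Express?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastos et al. showed that an attention map can equal a graph spectral filter only if the response is 1 at frequency zero and has magnitude at most 1 elsewhere. We ask what fraction of these responses attention actually expresses. On any fixed graph with $n$ nodes, the fraction is exponentially small. If the graph may be chosen to suit the response, we prove that it is $n^{-3/16+o(1)}$. The same estimate gives the volume of the realizable region in the real, symmetric and symmetric doubly stochastic versions of the nonnegative inverse eigenvalue problem. The classical constructions of Fiedler, Soules and Soto cover a vanishing share of that region. We also show that a pass band of order $\sqrt n$ frequencies is the threshold at which an otherwise random response becomes expressible.

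## 1 Introduction

A graph model can be judged by the frequency responses it is able to produce [2]. Bastos et al. [1] applied this criterion to the transformer by measuring the Frobenius distance between an attention map and a spectral filter. Their Theorem 4.1 confines the responses with zero error to the cube $\{1\}\times[-1,1]^{n-1}$.

**Motivation:** That theorem is a test on the response alone, with no reference to the graph. It is necessary, and one would like to know how far it is from sufficient. The strongest test of this kind accepts a response exactly when attention expresses it on at least one graph. Describing the accepted set amounts to an inverse eigenvalue problem that has been open for decades. We show that its size can be determined without such a description.

**Contributions:**

- The accepted set fills a fraction $n^{-3/16+o(1)}$ of the cube (Theorem 4.1). This is the main result.
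- We find the limiting probability of expressibility when the lowest $\beta\sqrt n$ frequencies form a pass band (Theorem 4.2).
- We construct symmetric doubly stochastic matrices with prescribed spectra from small blocks placed on Chebyshev nodes. By comparison, the classical criteria cover a fraction at most $n^{-1/4+o(1)}$ (Theorem 6.1).

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 states the results, Section 5 explains the construction, and Section 6 compares it with known criteria. Section 7 lists open questions. All proofs are in the appendix.

## 2 Related Work

**Attention as a Filter:** Besides [1], Wang et al. [3] prove that iterating an attention map suppresses everything except the constant component. Both results identify obstructions, and neither measures how many responses remain. The set of responses available for one fixed eigenbasis is studied in [7] under the name Perron spectratope.

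**Spectra of Nonnegative Matrices:** The nonnegative inverse eigenvalue problem is surveyed in [4], and its real version is NP-hard [5]. The closest work to ours is by Paparella and Taylor [6]. They bound the volume of the realizable region by that of the polytope of lists with nonnegative trace, which tends to half of the cube. We know of no earlier proof that the realizable fraction tends to zero.

Boyle and Handelman [8] show that Perron and power-sum conditions suffice once enough zeros are appended. Their matrices need not be symmetric, and we cannot append zeros. At fixed order, the standard constructions are unified by C-realizability [9, 10]. Our gluing step is a version of those of Fiedler and Soules [11], and our blocks use the two-lift of a signed graph [12].

**Persistence:** Dembo, Poonen, Shao and Zeitouni [13] reduced the probability that a random polynomial has no real zero to the probability that a certain Gaussian process stays positive. Poplavskyi and Schehr [14] and FitzGerald, Tribe and Zaboronski [15] found its exponent, $3/16$. Its relation to repeatedly integrated random walks is studied in [16]. We take the value of the exponent from [15], and our use of strong approximation and Slepian's inequality follows [13]. The link to matrix spectra and the matching construction are new here.

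## 3 Preliminaries and Problem Definition

**Filters and Attention:** Graphs are connected and undirected, with nonnegative weights and loops allowed. Write the normalized Laplacian as $L=U\Lambda U^T$, with eigenvalues in increasing order. Put $m=n-1$. A *response* $f\in[-1,1]^m$ defines the filter $UFU^T$, where $F=\operatorname{diag}(1,f)$.

An attention map is $C=\operatorname{softmax}(QK^T/\sqrt d)$. We leave $Q$, $K$ and $d$ unrestricted, so attention maps are exactly the positive row-stochastic matrices. The error of [1] is
$$E(C,UFU^T)=\|C-UFU^T\|_F .$$

**A Gaussian Process:** Let $W$ be white noise on $[0,1]$, and put
$$\xi_k=\int_0^1x^k\,dW,\qquad Y_t=\sqrt{2e^t}\int_0^1x^{e^t-1/2}\,dW .$$
Then $\mathbb E\,\xi_j\xi_k=1/(j+k+1)$. The process $Y$ is stationary with covariance $\operatorname{sech}((t-s)/2)$, and
$$\xi_k=Y_{\log(k+1/2)}/\sqrt{2k+1}.\tag{1}$$
Its paths are smooth. By Borell's inequality, the suprema of $|Y|$ and $|Y'|$ on a unit interval have Gaussian tails.

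By [15, §3.1], the power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $(c+o(1))\epsilon^{3/8}$, where $c>0$. Normalized and evaluated at $\tanh(t/2)$, that series has the law of $Y$. Hence
$$p(s):=\mathbb P(Y>0\text{ on }[0,s])=\Theta(e^{-3s/16}).\tag{2}$$

**Problem Definition:** Call $f$ *expressible* if $\inf_C E(C,UFU^T)=0$ on some graph with $n$ nodes. We compare three subsets of $[-1,1]^m$:

- $\mathcal E_n$, the expressible responses;
- $\mathcal R_n$, those for which $(1,f)$ is the spectrum of a nonnegative $n\times n$ matrix;
- $\mathcal M_n$, those with $1+\sum_i f_i^k\ge0$ for all odd $k$.

Volume is normalized so that the cube has volume 1. Our goal is to find $\operatorname{vol}\mathcal E_n$.

## 4 Theoretical Foundations

We begin with a fixed graph, where almost nothing is expressible.

**Proposition 4.1.** *For every graph, uniformly random $f$, and $t\ge0$,*
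$$\mathbb P\Big(\inf_C E(C,UFU^T)\le\sqrt{m/6}-2-t\Big)\le e^{-\pi t^2/4}.$$

Thus one graph accounts for a fraction at most $e^{-(\pi/24-o(1))n}$ of the cube. The proposition also shows that the upper bound $\max_i|f_i-1|$ on the distance to the stochastic matrices, stated in [1, Theorem 4.2], fails for large $n$. The minimizer used in that proof can have negative entries.

Letting the graph vary turns the question into one about spectra.

**Lemma 4.1.** *A response $f$ is expressible if and only if $(1,f)$ is the spectrum of a symmetric doubly stochastic matrix. Requiring the error 0 to be attained does not change the volume.*

Powers of a nonnegative matrix have nonnegative trace, so $\mathcal E_n\subseteq\mathcal R_n\subseteq\mathcal M_n$.

**Theorem 4.1.** *As $n\to\infty$,*
$$n^{-3/16-o(1)}\le\operatorname{vol}\mathcal E_n\le\operatorname{vol}\mathcal R_n\le\operatorname{vol}\mathcal M_n=O(n^{-3/16}\log^2n).$$

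Almost every response admitted by [1] is therefore inexpressible on every graph, although the loss is only a small power of $n$. The theorem also covers symmetric nonnegative matrices and doubly stochastic matrices with real spectrum, since their regions lie between $\mathcal E_n$ and $\mathcal R_n$. No necessary condition beyond the power sums can change the exponent.

The next result says how wide a low-frequency pass band must be for attention to express a typical response on the remaining frequencies.

**Theorem 4.2.** *Let the response equal 1 on the lowest $\ell_n$ frequencies, and let its other values be independent and uniform on $[-1,1]$. If $\ell_n/\sqrt n\to\beta\in(0,\infty)$, the probability that it is expressible tends to*
$$\Psi(\beta)=\mathbb P(\xi_k>-\beta\text{ for all odd }k).$$
*Moreover, $\Psi(\beta)\to0$ as $\beta\to0$, and $\Psi(\beta)\to1$ as $\beta\to\infty$.*

## 5 Chebyshev Blocks: Building the Attention Map

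### 5.1 Construction Motivation

The simplest construction pairs each negative entry with a positive entry of at least the same magnitude. Reading the signs in decreasing order of magnitude, this requires a random walk to stay nonnegative, which has probability of order $n^{-1/2}$. To improve on it, we first remove carefully chosen groups of entries so that the remaining walk becomes nonnegative.

### 5.2 Preliminaries for the Construction

A *block* is the spectrum of a symmetric nonnegative matrix with constant row sums. The row sum is the block's largest entry. A nonnegative singleton is a block, and so is a pair $(y,-y')$ with $y\ge y'\ge0$. For an integer $r\ge1$ and reals $c\ge0$, $t>0$, define
$$g(r,c,t)=\big((-1)^j(c+tx_j)\big)_{0\le j<2r},\qquad x_j=\cos(\pi j/r).$$

**Lemma 5.1.**

1. *Each $g(r,c,t)$ is a block.*
2. *Let $g$ be a block with $|g|$ entries. Raise one largest entry by $\eta>0$, then move each entry by at most $\eta/|g|$. The result is a block.*
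3. *If $f\in[-1,1]^m$ can be partitioned into blocks, then $f\in\mathcal E_n$.*

Expanding the cosines in roots of unity gives
$$\sum_{j<2r}(-1)^jx_j^k=\begin{cases}0,&0\le k<r,\\ 4r\,2^{-r},&k=r.\end{cases}\tag{3}$$
A narrow block therefore acts on a test function as an $r$-th derivative.

### 5.3 The Construction

**1. Choosing blocks.** By convex duality, any obstruction to making the walk nonnegative comes from a function whose derivatives are all nonnegative. Such a function is a nonnegative combination of monomials, so only moment conditions remain.

**2. Finding the blocks in the list.** A window of magnitudes containing $N$ entries needs $O(\sqrt N)$ blocks. Lemma 5.1(2) lets us choose their entries from the list itself, so the final spectrum is exact.

**3. Joining the scales.** We use windows whose lengths grow by a large factor $R$. Each passes its unused positive entries to the next and succeeds with probability at least a constant times $R^{-3/16}$. There are about $\log n/\log R$ windows.

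**Limitations:** The $o(1)$ in the lower bound is not quantified. The realizing graph is weighted, dense and dependent on the response. As in [1, §4], the results concern a single attention map.

## 6 Comparison with Known Criteria

A list is *C-realizable* [9] if it can be built from copies of $(0)$ by three moves:

- taking the union of two lists;
- raising the largest entry;
- raising the largest entry by $\epsilon$ while changing another entry by $\pm\epsilon$.

Ellard and Šmigoc [10] prove that this class coincides with those given by Soto's criteria and by unions of Soules spectra. It contains the criteria of Suleĭmanova, Kellogg, Fiedler and Borobia.

**Theorem 6.1.** *The responses $f$ for which $(1,f)$ is C-realizable have volume $O(n^{-1/4}\sqrt{\log n})$.*

| Condition | Role for $\mathcal R_n$ | Fraction of the cube |
|---|---|---|
| Nonnegative trace [6] | necessary | $1/2+o(1)$ |
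| All power sums nonnegative | necessary | $n^{-3/16+o(1)}$ |
| Construction of Section 5 | sufficient | $n^{-3/16+o(1)}$ |
| C-realizability [9, 10] | sufficient | at most $n^{-1/4+o(1)}$ |

These classical criteria together certify at most an $n^{-1/16+o(1)}$ share of the realizable lists.

## 7 Future Directions and Conclusion

Attention expresses a fraction $n^{-3/16+o(1)}$ of the responses admitted by [1], and the traces of odd powers alone determine this exponent.

**Open Questions:** 1) Is the volume asymptotic to $cn^{-3/16}$? 2) Does $\operatorname{vol}\mathcal E_n/\operatorname{vol}\mathcal R_n$ stay bounded away from zero? 3) What is the corresponding law for complex spectra, which arise on directed graphs?

## A Appendix

Throughout, $\mathbf J$ denotes an all-ones matrix.

### A.1 Fixed and free graphs

**Proof of Proposition 4.1.** Let $M=U\operatorname{diag}(0,f)U^T$, and let $H(f)$ be the Frobenius norm of its entrywise negative part. Since $C\ge0$ and $\|UFU^T-M\|_F=1$, the error is at least $H-1$. The symmetry $f\mapsto-f$ gives $\mathbb EH^2=\frac12\mathbb E\|f\|^2=m/6$.

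The function $H$ is 1-Lipschitz. Each $f_i$ is a $\sqrt{2/\pi}$-Lipschitz function of a standard Gaussian, through the normal distribution function. The Gaussian Poincaré inequality gives $\operatorname{Var}H<1$, so $\mathbb EH\ge\sqrt{m/6}-1$. Gaussian concentration gives $\mathbb P(H\le\mathbb EH-t)\le e^{-\pi t^2/4}$. ∎

**Proof of Lemma 4.1.** If $f$ is expressible, then $UFU^T$ is symmetric and a limit of stochastic matrices. It is therefore doubly stochastic.

Conversely, write a symmetric doubly stochastic realization as $S=UFU^T$, with $U$ orthogonal and its first column constant. Put
$$\Lambda=\operatorname{diag}(0,1+\epsilon,\dots,1+m\epsilon),\qquad A=I-U\Lambda U^T .$$
The matrix $A$ has row sums 1 and tends to $\mathbf J/n$ as $\epsilon\to0$. For small $\epsilon>0$, it is the weight matrix of a connected graph with Laplacian $U\Lambda U^T$.

For $0<\eta<1$, the attention map $(1-\eta)S+\eta\mathbf J/n$ equals the filter with response $(1-\eta)f$. Letting $\eta\to0$ proves both assertions. ∎

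### A.2 Upper bounds

**Lemma A.1.** *There is $\delta=O(m^{-1/2}\log m)$ such that, for every countable family $\Phi$ of odd, nondecreasing Lipschitz functions on $[-1,1]$,*
$$\mathbb P\Big(\phi(1)+\sum_i\phi(f_i)\ge0\ \ \forall\phi\in\Phi\Big)\le\mathbb P\Big(\int_0^1\phi\,dW\ge-\delta\phi(1)\ \ \forall\phi\in\Phi\Big)+O(1/m).$$

**Proof.** Let $G_m$ and $G$ be the empirical and true distribution functions of the $f_i$. By [17], there is a coupling with a Brownian bridge $B^\circ$ such that
$$\sup|m(G_m-G)-\sqrt m\,B^\circ\!\circ G|\le c\log m$$
outside probability $O(1/m)$. Since $\int\phi\,dG=0$, integration by parts gives
$$\Big|\sum_i\phi(f_i)-\sqrt m\,\Xi(\phi)\Big|\le2c\,\phi(1)\log m,\qquad\Xi(\phi)=-\int_{-1}^1B^\circ(G(x))\phi'(x)\,dx .$$
The process $\Xi$ is centered Gaussian with covariance $\int\phi\psi\,dG=\int_0^1\phi\psi\,dx$. It therefore has the law of $\phi\mapsto\int_0^1\phi\,dW$. ∎

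**Proof of the upper bound in Theorem 4.1.** By Lemma A.1, it suffices to bound the probability that $\xi_k\ge-\delta$ for all odd $k$. Put $\lambda=\log m$ and $I=[\log\lambda^3,\log(m/\lambda^6)]$.

On this event, (1) gives $Y\ge-O(\lambda^{-2})$ at the points $\log(k+1/2)\in I$ with $k$ odd. Every point of $I$ is within $2\lambda^{-3}$ of one of them. Also $\sup_I|Y'|\le\lambda$ outside probability $O(1/m)$. It remains to bound $\mathbb P(Y>-\eta\text{ on }I)$, where $\eta$ is a constant multiple of $\lambda^{-2}$.

Let $X=\eta\int_IY_s\,ds$. Its variance $v$ is at most $2\pi\eta^2|I|=O(\lambda^{-3})$. When $|I|\ge4$, we have $\mathbb E[XY_t]\ge2\eta\operatorname{sech}(1)>\eta$ for all $t\in I$. The Cameron–Martin formula gives
$$\mathbb P(Y>-\eta\text{ on }I)\le\mathbb E\big[e^{X-v/2};\,Y>0\text{ on }I\big]\le e\,p(|I|)+\mathbb E[e^X;X>1].$$
By Cauchy–Schwarz, the last term is at most $e^{v-1/(4v)}=O(1/m)$. By (2), $p(|I|)=O(m^{-3/16}\lambda^{27/16})$. ∎

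**Proof of Theorem 6.1.** For $s\in[0,1]$, let $\phi_s(y)=\operatorname{sgn}(y)(|y|-1+s)_+$. Its derivative is nonnegative and nondecreasing in $|y|$.

During each of the three moves, the largest entry dominates all entries in magnitude. The sum $\sum\phi_s(y)$ is thus additive under unions and does not decrease under the other two moves. Hence it is nonnegative on every C-realizable list.

Apply Lemma A.1 with rational $s$. For the Brownian motion $B(u)=W([1-u,1])$, we have $\int\phi_s\,dW=\int_0^sB$ and $\phi_s(1)=s$. By continuity and Brownian scaling, the resulting probability is
$$\mathbb P\Big(s+\int_0^sB\ge0\text{ for all }s\le\delta^{-2}\Big).$$
By [18], $\mathbb P(1+s+\int_0^sB>0\text{ for all }s\le\theta)=O(\theta^{-1/4})$. The volume is therefore $O(\delta^{1/2})$. ∎

### A.3 Blocks

**Proof of Lemma 5.1.** *Part 1.* Let $S_\pm$ be the $r\times r$ cyclic shift with corner entry $\pm1$, and put $P_\pm=cI+\frac t2(S_\pm+S_\pm^T)$. The eigenvalues of $P_+$ are $c+tx_j$ for even $j$, and those of $P_-$ are $c+tx_j$ for odd $j$. Since $|P_-|\le P_+$ entrywise, the matrix
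$$\frac12\begin{pmatrix}P_+-P_-&P_++P_-\\P_++P_-&P_+-P_-\end{pmatrix}$$
is symmetric and nonnegative, with row sums $c+t$. It acts as $P_+$ on vectors $(v,v)$ and as $-P_-$ on vectors $(v,-v)$.

*Part 2.* Add $\eta\mathbf J/|g|$ to a realization. This raises the eigenvalue of the constant vector by $\eta$ and makes every matrix entry at least $\eta/|g|$. Now move the eigenvalues in a fixed orthonormal eigenbasis containing a constant vector. Each matrix entry changes by at most $\eta/|g|$, and the row sums stay constant.

*Part 3.* Let $A_1,\dots,A_s$ realize the blocks, with row sums $\rho_1\le\dots\le\rho_s\le\rho_{s+1}:=1$. Define
$$B_0=(\rho_1),\qquad B_j=(B_{j-1}\oplus A_j)+(\rho_{j+1}-\rho_j)\mathbf J/n_j,$$
where $n_j$ is the order of the direct sum. By induction, $B_j$ is symmetric and nonnegative with row sums $\rho_{j+1}$. Its spectrum consists of $\rho_{j+1}$ and the first $j$ blocks. Apply Lemma 4.1 to $B_s$. ∎

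### A.4 From moments to blocks

For a list $\sigma$ of nonzero numbers in $[-1,1]$, define its *tail* by
$$T_\sigma(x)=\sum_{y\in\sigma,\ |y|\ge x}\operatorname{sgn}y,\qquad0\le x\le1.$$
Let $\mathcal G^*$ consist of the lists $g(r,c,t)$ whose entries lie in $(-1,1)\setminus\{0\}$ and include no pair $y,-y$. Let $\mathcal G$ consist of the $g(r,c,t)$ with $0<c-t<c+t<1$. Equal nodes $x_j$ have indices of equal parity, so $\mathcal G\subset\mathcal G^*$.

For $w\in C[0,1]$, put $M_0(w)=w(0)$ and $M_k(w)=k\int_0^1x^{k-1}w\,dx$ for $k\ge1$. We consider two hypotheses:

- **(a)** $w(1)>0$ and $M_k(w)>0$ for all $k\ge0$.
- **(b)** $w(1)>0$ and $M_k(w)>0$ for all odd $k$.

**Lemma A.2.** *Under (a), there are $\kappa>0$, finitely many $g_i\in\mathcal G$, weights $\alpha_i\ge0$, and continuous functions $h_i\ge T_{g_i}$ such that*
$$w\ge2\kappa+\sum_i\alpha_ih_i\quad\text{on }[0,1].$$
*Under (b), the same holds with $\mathcal G^*$ in place of $\mathcal G$.*

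**Proof.** Let $\mathcal K$ be the convex cone of continuous functions that dominate some sum $\sum\alpha_ih_i$ of this form. It contains all nonnegative continuous functions, so it has nonempty interior. We must show that $w$ is an interior point.

If it is not, Hahn–Banach gives a nonzero finite signed measure $\mu$ on $[0,1]$ with $\int w\,d\mu\le0\le\int h\,d\mu$ for all $h\in\mathcal K$. In particular $\mu\ge0$. Put $\phi(x)=\mu([0,x])$.

Suppose that $g$ belongs to the relevant family and $\mu$ has no atom at the magnitudes of its entries. Take uniformly bounded continuous majorants of $T_g$ that agree with it outside shrinking neighborhoods of those magnitudes. Dominated convergence gives
$$\sum_{y\in g}\operatorname{sgn}(y)\,\phi(|y|)=\int T_g\,d\mu\ge0.\tag{4}$$

For fixed $r$ and $t$, it follows that $\sum_j(-1)^j\phi(c+tx_j)\ge0$ for almost every $c\in(t,1-t)$. Integrate against a nonnegative $\psi\in C_c^\infty(0,1)$, divide by $t^r$, and let $t\to0$. Taylor expansion of $\psi$ and (3) give
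$$(-1)^r\int\phi\,\psi^{(r)}\ge0.$$
Every distributional derivative of $\phi$ on $(0,1)$ is thus a nonnegative measure. Since $\phi$ is right-continuous, it is smooth there, with all derivatives nonnegative.

Bernstein's theorem [19] says that such a function has an expansion $\phi(x)=\sum_{k\ge0}a_kx^k$ on $(0,1)$ with all $a_k\ge0$. Therefore
$$\int w\,d\mu=\sum_{k\ge0}a_kM_k(w)+\mu(\{1\})\,w(1).\tag{5}$$
Under (a) this is positive, a contradiction.

Under (b), the same contradiction follows once we show that the even coefficients vanish. Suppose $l$ is the least even index with $a_l>0$. Take $r=l+3$ and define
$$D(\gamma)=\sum_{j<2r}(-1)^j\operatorname{sgn}(\gamma+x_j)(\gamma+x_j)^l .$$
Then
$$(l+1)\int_0^1D=\sum_j(-1)^j(1+x_j)^{l+1}-\sum_j(-1)^j|x_j|^{l+1}=0 .$$
The first sum vanishes by (3). The second vanishes by pairing $j$ with $j+r$, since $r$ is odd.

For $\gamma$ just below 1, only $j=r$ has $\gamma+x_j<0$, and (3) gives $D(\gamma)=2(1-\gamma)^l>0$. Hence $D<0$ on a subset of $(0,1)$ of positive measure. Choose $\gamma$ in that subset, different from every $-(x_i+x_j)/2$.

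For small $t$, the list $g(r,\gamma t,t)$ lies in $\mathcal G^*$, and (4) applies because $\mu$ has no atom in $(0,1)$. The odd powers below $l$ contribute zero by (3). The left side of (4) is thus $a_lD(\gamma)t^l+O(t^{l+1})$, which is negative. This contradiction completes the proof. ∎

A *window* is an interval $(a,b]\subset[0,1]$. Its associated map is $\tau(y)=\operatorname{sgn}(y)(a+(b-a)|y|)$. For an integer $u\ge0$, say that $(\sigma,u)$ *packs* if the following holds for every window: $\tau(\sigma)$, together with any $u$ numbers in $[b,1]$, splits into blocks and $u+T_\sigma(0)$ leftover positive entries.

**Lemma A.3.** *Let $\sigma_\nu$ be lists, $u_\nu\ge0$ integers, and $z_\nu\to\infty$. Suppose that:*

- *$(u_\nu+T_{\sigma_\nu})/z_\nu$ converges uniformly to $w\in C[0,1]$;*
- *$\#(\sigma_\nu\cap O)/z_\nu\to\infty$ for every nonempty open interval $O\subset(-1,1)$.*

*Under (a), $(\sigma_\nu,u_\nu)$ packs for all large $\nu$. Under (b), $\sigma_\nu$ together with $u_\nu$ ones is a union of blocks for all large $\nu$.*

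**Proof.** Take the data of Lemma A.2 and put $\kappa'=\kappa/(1+\sum\alpha_i)$. For small enough $\epsilon$, any list $g'$ obtained by moving each entry of $g_i$ by less than $\epsilon$ satisfies
$$T_{g'}\le h_i+\kappa'.\tag{6}$$
Indeed, the two tails agree except within $\epsilon$ of a magnitude $x$ of $g_i$. All entries of that magnitude have the same sign. Near $x$, the value of $T_{g'}$ therefore lies between $T_{g_i}(x)$ and $T_{g_i}(x+)$, both of which are at most $h_i(x)$. Continuity of $h_i$ gives (6). We also take $\epsilon$ small enough that entries keep their signs and stay in $(-1,1)$.

By Lemma 5.1(2) with $\eta<\epsilon/2$, there is an open box of such lists $g'$, all of them blocks. Under (a), their images in every window are also blocks. This is because $\tau$ sends $g(r,c,t)\in\mathcal G$ to $g(r,a+(b-a)c,(b-a)t)$ and scales all displacements by $b-a$.

Remove from $\sigma_\nu$ a total of $\lfloor\alpha_iz_\nu\rfloor$ disjoint sublists lying in the $i$-th box, for each $i$. A greedy choice succeeds for large $\nu$: only $O(z_\nu)$ entries are needed, and each side of each box contains more than that. By (6), the remainder $\sigma'$ satisfies
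$$u_\nu+T_{\sigma'}\ge z_\nu\Big(w-\sum_i\alpha_i(h_i+\kappa')\Big)-o(z_\nu)\ge\kappa z_\nu-o(z_\nu)\ge0 .$$

Process the negative entries of $\sigma'$ in decreasing order of magnitude. By this inequality, each can be paired with one of the $u_\nu$ extra numbers or with an unused positive entry of at least its magnitude. These pairs are blocks in every window.

Only positive entries remain, and singletons are blocks, which proves the assertion under (b). Under (a), every removed list has equally many entries of each sign, so exactly $u_\nu+T_{\sigma_\nu}(0)$ entries remain. ∎

### A.5 Random responses

Call a finite set $X\subset(0,1]$ *$N$-regular* if
$$\big|\#(X\cap[x,1])-N(1-x)\big|\le N^{2/3}\quad\text{for all }x\in[0,1].$$

**Lemma A.4.**

1. *Take $m$ independent uniform points in $(0,1]$, and rescale those in a window $(a,b]$ to $(0,1]$. With $N=m(b-a)$, the result is $N$-regular outside probability $O(N^{-1/3})$.*
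2. *Let $\sigma_\nu$ be an $N_\nu$-regular set with independent fair signs attached. Suppose $N_\nu\to\infty$ and $u_\nu/\sqrt{N_\nu}\to\beta>0$. There is a coupling in which the two convergence assumptions of Lemma A.3 hold almost surely, with $z_\nu=\sqrt{N_\nu}$ and $w(x)=\beta+W([x,1])$. This function has $w(1)=\beta$ and $M_k(w)=\beta+\xi_k$.*

**Proof.** *Part 1.* The number $N'$ of points in the window has mean $N$ and variance at most $N$. Given $N'$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the mean square of $\sup_x|\#(X\cap[x,1])-N'(1-x)|$ by $O(N')$. The total deviation thus has mean square $O(N)$, and Markov's inequality applies.

*Part 2.* Order the signs by decreasing magnitude. Donsker's theorem and Skorokhod's representation give a coupling in which their rescaled partial sums converge uniformly to Brownian motion. By regularity, $T_{\sigma_\nu}(x)/\sqrt{N_\nu}\to W([x,1])$ uniformly.

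Any interval of magnitudes contains order $N_\nu$ entries, and the sum of their signs is $O(\sqrt{N_\nu})$. It therefore contains order $N_\nu$ entries of each sign. The formula for $M_k(w)$ follows by integration by parts. ∎

**Proof of the lower bound in Theorem 4.1.** Fix $R\ge2$ and put
$$q(R)=\mathbb P\big(\xi_0>1,\ \ \xi_k>-R^{-1/2}\text{ for all }k\ge1\big).$$

*Step 1: the Gaussian estimate.* The variable $\sup_{t\ge0}e^{-t/2}|Y_t|$ has finite mean. Choose $c_0\ge1$ so that it is below $\sqrt{2c_0}$ with probability at least $1/2$. By (1) and stationarity:

- the $\xi_k$ with $k+\frac12>c_0R$ all exceed $-R^{-1/2}$ with probability at least $1/2$;
- the $\xi_k$ with $k\ge1$ and $k+\frac12\le c_0R$ are all positive with probability at least $p(\log(c_0R))$.

All covariances are nonnegative. Slepian's inequality and (2) give
$$q(R)\ge\tfrac12\,\mathbb P(\xi_0>1)\,p(\log(c_0R))\ge c_1R^{-3/16},\tag{7}$$
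where $c_1>0$ does not depend on $R$.

*Step 2: one window.* There is $N_*=N_*(R)$ such that every $N$-regular set with $N\ge N_*$, given independent fair signs, satisfies
$$\mathbb P\Big(\big(\sigma,\lceil\sqrt{N/R}\,\rceil\big)\text{ packs and }T_\sigma(0)\ge\sqrt N\Big)\ge q(R)/2.\tag{8}$$
Otherwise, take a sequence of counterexamples with $N\to\infty$ and apply Lemma A.4(2) with $\beta=R^{-1/2}$. On the event defining $q(R)$, hypothesis (a) holds and $T_\sigma(0)/\sqrt N\to\xi_0>1$. By Lemma A.3 and Fatou's lemma, the probabilities in (8) have lower limit at least $q(R)$, a contradiction.

*Step 3: all windows.* For large $m$, let $J$ be the largest integer with $mR^{-J}\ge N_*$. Divide the magnitudes into the windows
$$V_j=(1-R^{-j},\,1-R^{-j-1}]\quad(0\le j<J),\qquad V_J=(1-R^{-J},1].$$
Their expected counts $N_j=m|V_j|$ satisfy
$$N_*\le N_J<RN_*,\qquad N_j\ge2^{J-j-1}N_*\ \ (j<J),\qquad N_{j-1}\le RN_j .$$
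Take $N_*$ large enough that, by Lemma A.4(1), all windows are regular with probability at least $1/2$. We may also assume that regularity forces $V_J$ to contain between $\sqrt{N_J}$ and $2N_J$ points.

Condition on regular magnitudes. The signs are still independent and fair. Require all signs in $V_J$ to be positive, and require the event in (8) for the rescaled entries of every other window. These events are independent, so they all hold with probability at least $2^{-2RN_*}(q(R)/2)^J$.

Process the windows in the order $J,J-1,\dots,0$. Window $j$ leaves at least $\sqrt{N_j}\ge\sqrt{N_{j-1}/R}$ positive entries, all lying above $V_{j-1}$. This is the supply needed to pack window $j-1$. At the end, treat all unused positive entries as singletons. Then $f$ is a union of blocks, so $f\in\mathcal E_n$ by Lemma 5.1(3).

Since $J\le\log m/\log R$, estimate (7) gives
$$\liminf_{n\to\infty}\frac{\log\operatorname{vol}\mathcal E_n}{\log n}\ge\frac{\log(q(R)/2)}{\log R}\ge-\frac3{16}+\frac{\log(c_1/2)}{\log R}.$$
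Letting $R\to\infty$ completes the proof. ∎

**Proof of Theorem 4.2.** Let $\sigma$ be the list of the $N=n-\ell_n$ random entries.

Expressibility requires $\ell_n+\sum_{y\in\sigma}y^k\ge0$ for all odd $k$. Apply the central limit theorem to finitely many of these conditions, then let their number grow. The upper limit of the probability is at most $\mathbb P(\xi_k\ge-\beta\text{ for all odd }k)$. This equals $\Psi(\beta)$, because each $\xi_k$ has a continuous law.

For the reverse bound, the magnitudes are $N$-regular with probability tending to 1. Along any sequence of regular magnitudes, apply Lemma A.4(2) with $u=\ell_n-1$. Hypothesis (b) holds with probability $\Psi(\beta)$. Lemmas A.3 and 5.1(3), together with Fatou's lemma, give a lower limit of at least $\Psi(\beta)$.

Finally, (1) and the tail bound for $Y$ show that $\sup_k|\xi_k|$ is finite almost surely. Hence $\Psi(\beta)\to1$ as $\beta\to\infty$.

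As $\beta\to0$, the limit of $\Psi(\beta)$ is $\mathbb P(\xi_k\ge0\text{ for all odd }k)$. Choose $s$ odd indices whose successive ratios tend to infinity. The corresponding correlations tend to zero, so this probability is at most $2^{-s}$. Since $s$ is arbitrary, it is zero. ∎
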